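# Approximation algorithms for min-sum clustering into any number of sets of given sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of splitting the nodes of a complete graph with metric edge lengths into $p$ sets of given sizes $k_1,\dots,k_p$, so that the edges inside the sets have minimum total length. Guttman-Beck and Hassin gave a 2-approximation that is polynomial when $p$ is fixed. We remove the restriction on $p$. For every fixed $\varepsilon>0$, a randomized polynomial algorithm finds, for arbitrary $p$ and arbitrary sizes, disjoint sets of expected cost $O(\log(1/\varepsilon))$ times the optimum. The $i$th set has at most $k_i$ nodes, and at least $(1-\varepsilon)k_i$ in expectation. When the sizes are within a constant factor of each other, we can instead cluster all the nodes and meet every size to within a factor $1\pm\varepsilon$, up to rounding. Some slack in the sizes is necessary unless P = NP.

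*Keywords:* Approximation algorithm; Min-sum clustering; Cardinality constraints

## 1. Introduction

Let $G=(V,E)$ be a complete graph on $n$ nodes whose edges carry nonnegative lengths obeying the triangle inequality, and let $k_1,\dots,k_p$ be positive integers with sum $n$. The *min-sum $p$-clustering problem* (MCP) asks for a partition of $V$ into sets of these sizes that minimizes the sum of the distances within the sets.

Guttman-Beck and Hassin [13] approximate MCP within a factor 2 in time $O(n^{p+1})$, for fixed $p$. They try every choice of $p$ centers and solve a transportation problem for each. In this paper $p$ is part of the input.

Later work has gone in two directions. The first keeps $p$ small. For fixed $p$ there are approximation schemes for min-sum clustering [11] and for metric partitioning with size constraints [10]. When the sizes are free, Czumaj and Sohler [7] obtain the ratio $4+\varepsilon$ for $p=o(\log n/\log\log n)$, and Karthik et al. [15] obtain $1+\varepsilon$ in time $n^{1+o(1)}2^{2^{O(p\log(p/\varepsilon))}}$.

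The second direction allows any $p$ but gives up control of the sizes. Improving on Bartal et al. [3], Behsaz et al. [4] obtain the ratio $O(\log n)$. The result closest to ours is that of Banerjee et al. [2], who obtain $O(1/\varepsilon^3)$ while leaving out an $\varepsilon$ fraction of the nodes. Size bounds are treated in work on capacitated $k$-median, such as [8]. There, however, the capacities belong to given locations, and the cost of a connection does not grow with the size of the cluster. We know of no published polynomial-time guarantee for MCP with arbitrary given sizes and arbitrary $p$.

If the sizes must be met exactly, no such guarantee is possible unless P = NP (Section 5). We show that an arbitrarily small slack makes a constant ratio possible. Fix $0<\varepsilon\le 1/2$.

- For all $p$ and all sizes, we find in polynomial time disjoint sets $P_i$ with $|P_i|\le k_i$ and $\mathbb E|P_i|\ge(1-\varepsilon)k_i$ for every $i$. The expected ratio is $O(\log(1/\varepsilon))$. This is our main result, Theorem 3.2. Compared with [2], it respects prescribed sizes and its ratio depends exponentially less on $1/\varepsilon$.
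- If the largest size is at most a constant $\Gamma$ times the smallest, we find in polynomial time a partition of all of $V$ with $\lfloor(1-\varepsilon)k_i\rfloor\le|P_i|\le\lceil(1+\varepsilon)k_i\rceil$. The expected ratio is $O(\Gamma\log(\Gamma/\varepsilon))$ (Theorem 4.2).

The constants are large and the exponent of the running time depends on $\varepsilon$, so for fixed $p$ the earlier algorithms remain preferable. We do not know whether the second result holds without a bound on $\Gamma$.

Several of our tools are borrowed. Replacing clusters by stars comes from [13]. Lemma 2.1 adapts the random partition of Călinescu et al. [5], with the dependence on local growth familiar from [1, 9]. Lemma 2.3 is the usual filtering step [6]. Section 3 uses the shifting technique [14], and it regroups small clusters around large ones, as is done in [2]. Section 4 uses the rounding of Shmoys and Tardos [16].

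We write $l(u,v)$ for the length of an edge, $l(c,S)=\sum_{v\in S}l(c,v)$, and $l(S)$ for the total length of the edges inside $S$. A *median* of $S$ is a node $c\in S$ minimizing $l(c,S)$. As in [13], the triangle inequality and averaging give

$$l(S)\le |S|\,l(c,S)\quad\text{for every } c\in V, \tag{1}$$

$$|S|\,l(c,S)\le 2\,l(S)\quad\text{for a median } c \text{ of } S. \tag{2}$$

A center is only a point of reference and need not belong to its set. The optimal value is denoted by $opt$, and the value of our solution by $apx$. Running times omit a factor polynomial in the length of the input.

## 2. The star packing problem

In this section we are given $U\subseteq V$ and sizes $k_i$, $i\in I$, with sum at most $|U|$. The sizes take at most $t$ distinct values, and $k_{\max}\le\Gamma k_{\min}$. Let $opt(U,I)$ be the least total cost of disjoint subsets of $U$ with these sizes. We define a relaxation in which stars may be incomplete, and prove three things.

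- After $U$ is cut at random into small cells, the relaxation has a cheap solution in which no star crosses between cells.
- The best solution of this kind can be computed.
- Its stars can be completed at small cost and with little overlap.

Let $B(v,r)=\{u\in U: l(u,v)\le r\}$. For real $0<m\le|U|$, let $\rho(v,m)$ be the least $r$ with $|B(v,r)|\ge m$. Clearly $|\rho(u,m)-\rho(v,m)|\le l(u,v)$. Fewer than $m$ nodes are closer to $c$ than $\rho(c,m)$, so for $S\subseteq U$,

$$(|S|-m)\,\rho(c,m)\le l(c,S). \tag{3}$$

**Lemma 2.1.** *Let $\Lambda\ge1$, $1\le N\le|U|$ and $H=1+\ln(2\Lambda)$. In polynomial time one can draw a partition of $U$ into cells of at most $N$ nodes such that, for all $u,v\in U$ and all $0<m\le M\le\min\{N,\Lambda m\}$,*

$$\Pr[u,v\text{ are in different cells}]\cdot\rho(v,M)\le 18\big(H\,l(u,v)+\rho(v,m)\big).$$

**Proof.** A *scale* is a power of 2 in $[l_{\min}/18,\,l_{\max}]$, where $l_{\min}$ and $l_{\max}$ are the extreme positive lengths. For a scale $r$, call $x$ *$r$-flat* if

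$$|B(x,9r)|\le\min\{N,\ \Lambda|B(x,r)|\}.$$

Let $X_r$ be a maximal set of $r$-flat nodes with pairwise distances greater than $2r$. Choose $\beta_r$ uniformly in $[2r,4r]$, and independently order $X_r$ at random. List the balls $B(x,\beta_r)$, $x\in X_r$, by decreasing scale, and within a scale in the random order. Each node joins the cell of the first ball containing it. A node in no ball forms its own cell. By flatness, cells have at most $N$ nodes.

At most $\Lambda$ nodes $x\in X_r$ lie within $4r$ of any node $y$. Indeed, their balls $B(x,r)$ are disjoint subsets of $B(y,5r)$, and each has at least $|B(x,9r)|/\Lambda\ge|B(y,5r)|/\Lambda$ nodes.

Say that scale $r$ *splits* $u,v$ if the first ball of that scale meeting $\{u,v\}$ contains only one of them. Number the at most $2\Lambda$ relevant centers by distance from $\{u,v\}$. The $j$th center causes a split only if $\beta_r$ falls in an interval of length at most $l(u,v)$ and this center precedes the $j-1$ closer ones. So scale $r$ splits the pair with probability at most

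$$\sum_{j\le 2\Lambda}\frac{l(u,v)}{2rj}\le\frac{H\,l(u,v)}{2r}.$$

If $\rho(v,M)\le18\rho(v,m)$ there is nothing to prove. Otherwise take the scale $r_0$ with $\rho(v,M)/18\le r_0<\rho(v,M)/9$. Then $|B(v,9r_0)|<M$ and $|B(v,r_0)|\ge m$. Hence $v$ is $r_0$-flat and lies in a ball of scale $r_0$. The pair can therefore be separated only if some scale $r\ge r_0$ splits it. This has probability at most $H\,l(u,v)/r_0\le18H\,l(u,v)/\rho(v,M)$. $\square$

A *partial star* $(c,s,S)$ has a center $c$, a size $s$, and a set $S$ of at most $s$ nodes. It has $s-|S|$ *vacancies*. We also use *loose* nodes, which are waiting to be placed in a star. With respect to a function $\rho=\rho(\cdot,M)$, the *weight* of a partial star is $l(c,S)+(s-|S|)\rho(c)$, and the weight of a loose node $v$ is $\rho(v)$.

Let $O\subseteq U$ have $s$ nodes and median $c$, and let $D$ be the set of its nodes outside the cell of $c$. To *cut* $O$ means the following. If $|D|\le s/2$, form the partial star $(c,s,O\setminus D)$ and make the nodes of $D$ loose. Otherwise make all the nodes of $O$ loose.

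**Corollary 2.2.** *If $s/2\le M\le\min\{N,\Lambda s/2\}$, then cutting $O$ produces expected total weight at most $(36H+73)\,l(c,O)$.*

**Proof.** Since $\rho(v)\le\rho(c)+l(c,v)$, in both cases the weight is at most $l(c,O)+2|D|\rho(c)$. Lemma 2.1 with $m=s/2$, followed by (3), gives $\mathbb E|D|\,\rho(c)\le18(H+2)\,l(c,O)$. $\square$

**Lemma 2.3.** *Let $\rho=\rho(\cdot,M)$. One can find a set of nodes, called hubs, such that distinct hubs satisfy $l(z,z')>4\max\{\rho(z),\rho(z')\}$, and the hub $h(v)$ nearest to $v$ satisfies*

$$l(v,h(v))\le4\rho(v),\qquad \rho(h(v))\le5\rho(v).$$

*Each ball $B_z=B(z,\rho(z))$ around a hub has at least $M$ nodes, and $h(v)=z$ for $v\in B_z$. In particular these balls are disjoint.*

**Proof.** Scan the nodes by nondecreasing $\rho$, and make $v$ a hub unless there is already one within $4\rho(v)$. This gives the separation and the first inequality, which implies the second. A node of $B_z$ is at distance more than $3\rho(z)$ from every other hub. $\square$

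**Lemma 2.4.** *Let $z$ be a node, let $(c_j,s,S_j)$ be partial stars of the same size, and let $F$ be a set of loose nodes. Assume that $F$ and the $S_j$ are pairwise disjoint, and put*

$$w=\sum_j\big(l(c_j,S_j)+(s-|S_j|)\,l(c_j,z)\big)+l(z,F).$$

*Then $F\cup\bigcup_jS_j$ can be split in polynomial time into sets of $s$ nodes and one remainder $Z$ with $0\le|Z|<s$, each with a center, so that:*

1. *the total distance from the nodes to their centers is at most $2w$;*
2. *the center $c$ of $Z$ satisfies $(s-|Z|)\,l(c,z)\le w$.*

**Proof.** Order the stars by nonincreasing $r_j=l(c_j,z)$. Call a star *open* if it is neither full nor empty. While there are a loose node and an open star, put a loose node in the first open star. Then, while there are two open stars, move a node from the last open star to the first. Group any remaining loose nodes into sets of $s$ with center $z$, and discard the empty stars. At most one incomplete set remains, and this is $Z$. If there is none, let $Z=\emptyset$ with center $z$.

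No star both gives and receives nodes. So each node moves at most once, and a node entering a star fills one of its original vacancies. A loose node $v$ put in star $i$ has $l(v,c_i)\le l(v,z)+r_i$. A node moved from star $j$ to star $i<j$ has $l(v,c_i)\le l(v,c_j)+2r_i$. This proves the first claim.

The second claim is trivial if $c=z$. Otherwise $Z$ is the final content of some star $j$. Each of its vacancies is either original, or was left by a node that filled an original vacancy of a star $i$ with $r_i\ge r_j$. The claim follows. $\square$

**Theorem 2.5.** *Let $L\ge2$ be an integer, $H=1+\ln(4L)$ and $\lambda=34(36H+89)$. In time $(tL\Gamma)^{O(L\Gamma)}n^{O(t)}$ one can find random sets $P_i\subseteq Q_i\subseteq U$, $i\in I$, such that $|Q_i|=k_i$, the $P_i$ are pairwise disjoint, and*

$$\mathbb E\sum_{i\in I}l(Q_i)\le\lambda\,opt(U,I),\qquad \mathbb E|P_i|\ge\Big(1-\frac{t}{L-1}\Big)k_i .$$

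**Proof.** *Cells and centers.* If $|U|<Lk_{\max}$, let $U$ be a single cell. Otherwise apply Lemma 2.1 with $\Lambda=2L$ and $N=Lk_{\max}$.

In each cell with at least $k_{\min}/4$ nodes, apply Lemma 2.3 to the cell alone, with $M=k_{\min}/4$. Call the resulting hubs *admissible centers*. A cell has at most $4L\Gamma$ of them. Suppose $c$ and $S$ lie in one cell, $s\ge k_{\min}$ and $|S|\ge s/2$. Then Lemma 2.3 and (3) give an admissible center $c'$ in that cell with

$$s\,l(c,c')\le16\,l(c,S). \tag{4}$$

If $|U|<Lk_{\max}$, then $|I|<L\Gamma$. Try all assignments of admissible centers $c_i$ to the indices, and minimize $\sum k_i\,l(c_i,Q_i)$ over disjoint sets by a transportation problem. By (1), (2) and (4), the best result costs at most $34\,opt(U,I)$, and we take $P_i=Q_i$. From now on assume $|U|\ge Lk_{\max}$.

*The relaxation.* For each size $s$ let $m_s$ be its multiplicity, and let $\rho_s=\rho(\cdot,Ls)$. A *star packing* consists of partial stars and of loose nodes, each loose node labeled with a size, subject to these conditions:

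- No node is used twice, as a member of a star or as a loose node.
- Each star lies in one cell and has an admissible center of that cell. A cell contains at most $2L\Gamma$ stars.
- For each $s$, exactly $m_ss$ nodes are in stars of size $s$ or are loose with label $s$.

Let $w_s$ be the total weight, with respect to $\rho_s$, of the stars and loose nodes of size $s$. The *star packing problem* is to minimize the *price* $\sum_s s\,w_s$.

Cut the sets of an optimal solution and move the center of each star as in (4). Every star has at least $k_{\min}/2$ nodes, so the result is a star packing. Moving a center from $c$ to $c'$ adds at most $s\,l(c,c')$ to the weight. By Corollary 2.2 and (2), the least price has expectation at most

$$2(36H+89)\,opt(U,I). \tag{5}$$

*Solving the relaxation.* For each cell and each vector $(n_s)$, we find the cheapest way to use exactly $n_s$ nodes of the cell for each size $s$. There are at most $(4tL\Gamma+1)^{2L\Gamma}$ choices of centers and sizes for its stars, and each choice leaves a minimum cost flow problem. In it, a node $v$ may remain unused, become loose at cost $s\rho_s(v)$, or enter a star of capacity $s$ at cost $s(l(v,c)-\rho_s(c))$. Each star also contributes the constant $s^2\rho_s(c)$. Dynamic programming over the cells, with at most $(n+1)^t$ states, then gives a star packing of least price.

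*Completing the stars.* Fix $s$ and take the hubs of Lemma 2.3 for $\rho_s$ on $U$. For each hub $z$, apply Lemma 2.4 to the stars of size $s$ with $h(c)=z$ and the loose nodes of label $s$ with $h(v)=z$. The quantities $w$ in these applications sum to at most $4w_s$.

Let $Z_z$ be the remainder at $z$. The number of sets of size $s$ still missing is the integer $\nu=\sum_z|Z_z|/s$. Select the $\nu$ hubs with the smallest values of $(s-|Z_z|)\rho_s(z)$. The numbers $|Z_z|/s$ lie in $[0,1]$ and sum to $\nu$, so the selected values sum to at most

$$\sum_z\frac{|Z_z|}{s}(s-|Z_z|)\rho_s(z)\le\sum_z\min\{|Z_z|,\,s-|Z_z|\}\,\rho_s(z)\le5w_s .$$

For the last inequality, suppose $z$ was given $a$ vacancies and $f$ loose nodes. Then $|Z_z|\equiv f-a\pmod s$, so the minimum is at most $a+f$. Each of these vacancies and loose nodes contributes at least $\rho_s(z)/5$ to $w_s$.

Complete each selected remainder by *drawing* a uniformly random set of $s-|Z_z|$ nodes from $B_z\setminus Z_z$. All draws are independent, and they may take nodes that are already in use. We now have $m_s$ sets of size $s$, and these are the $Q_i$. A drawn node is within $l(c,z)+\rho_s(z)$ of the center $c$ of $Z_z$. So the total distance to the centers is at most $8w_s+4w_s+5w_s=17w_s$. By (1), $\sum_i l(Q_i)$ is at most 17 times the price, and (5) gives the bound on the cost.

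Let $P_i$ consist of the nodes of $Q_i$ that were not drawn for any other set. A node in two sets was drawn for at least one of them, so the $P_i$ are disjoint. For each $s$, a node lies in at most one ball $B_z$ and is drawn there with probability at most $s/(Ls-s)$. By independence, given $Q_i$, each of its nodes is lost with probability at most $t/(L-1)$. $\square$

## 3. Clustering into $p$ sets

We now allow arbitrary sizes. In this section it suffices that $\sum k_i\le n$, with $opt$ the least cost of disjoint sets of the given sizes. The ratio in Theorem 2.5 does not depend on $\Gamma$, but the running time does. We therefore divide the sizes into well separated blocks and treat the blocks one at a time, the largest sizes first. The main point is that the early choices leave a cheap solution for the later blocks.

Let $q\ge4/\varepsilon$ be an integer, and put

$$\delta=1/q,\qquad g=q^4,\qquad t=\lceil8q^2\ln q\rceil,\qquad L=tq+1 .$$

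Let $\lambda=O(\log q)$ be as in Theorem 2.5. We take $q=O(1/\varepsilon)$ large enough that

$$g-1\ge8\lambda,\qquad 2t/(g-1)\le\delta. \tag{6}$$

The algorithm is given in Fig. 1.

> **Find_clusters**
>
> **input** A graph $G=(V,E)$ and sizes $k_1,\dots,k_p$.
>
> **output** Disjoint sets $P_1,\dots,P_p$ with $|P_i|\le k_i$.
>
> **begin**
>
> 1. Let $k'_i$ be the largest number of the form $\lceil(1+\delta)^j\rceil$, $j=0,1,\dots$, not exceeding $k_i$. The *level* of $i$ is $\lfloor\log_gk'_i\rfloor$.
> 2. Choose a residue modulo $q$ uniformly at random. Discard the levels with this residue, and set $P_i=\emptyset$ for their indices. Each maximal run of remaining levels defines a *block* of indices. Let $I_1,I_2,\dots$ be the nonempty blocks, the largest sizes first.
> 3. **for** $b=1,2,\dots$
>    - Let $p_b=|J_1|+\dots+|J_{b-1}|$. For each rounded size occurring $m$ times in $I_b$, declare $\min\{m,2p_b\}$ of its indices *guests*. The other indices of $I_b$ are *hosts* and form $J_b$.
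>    - Assign the guests to hosts of earlier blocks, at most two of each size to a host.
>    - Let $W_b$ be the union of the sets $Q_i$ of the earlier hosts. Apply Theorem 2.5 to $V\setminus W_b$ and the sizes $k'_i$, $i\in J_b$, obtaining $P_i\subseteq Q_i$.
>
>    **end for**
> 4. For each host $i$, choose uniformly at random disjoint sets $R_j\subseteq Q_i$ with $|R_j|=k'_j$, one for each of its guests $j$. Let $P_j=P_i\cap R_j$, and remove these nodes from $P_i$.
>
> **return** $(P_1,\dots,P_p)$
>
> **end** Find_clusters

Fig. 1. Algorithm Find_clusters.

Within a block the ratio of sizes is less than $g^{q-1}$. The number of distinct sizes is therefore at most $1+\ln(2g^{q-1})/\ln(1+\delta)\le t$. Consecutive blocks are separated by a whole level, so

$$k'_j\le g^{a-b}\,k'_i\qquad(i\in I_a,\ j\in I_b,\ a<b). \tag{7}$$

By (6) and (7), the guests of a host $i$ have total size at most $2tk'_i/(g-1)\le\delta k'_i$. Thus Step 4 is possible.

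Fix the residue. Take an optimal solution and delete nodes from it to obtain disjoint sets $O_i$ with $|O_i|=k'_i$. Put

$$o_b=\sum_{i\in I_b}l(O_i),\qquad A_b=\sum_{i\in J_b}l(Q_i).$$

Then $\sum_bo_b\le opt$. In the next lemma, $opt(V\setminus W_b,J_b)$ refers to the rounded sizes.

**Lemma 3.1.** *Whatever sets were chosen for the earlier blocks,*

$$opt(V\setminus W_b,J_b)\le4o_b+4\sum_{a<b}g^{a-b}(o_a+A_a).$$

**Proof.** This is clear for $b=1$, so let $b>1$. Let $J=J_1\cup\dots\cup J_{b-1}$, $W=W_b$ and $W^*=\bigcup_{i\in J}O_i$. Since $|W|\le\sum_{i\in J}k'_i=|W^*|$, we have

$$|W\setminus W^*|\le|W^*\setminus W|. \tag{8}$$

Let $c_i$ be a median of $O_i$ and, for $i\in J$, let $z_i$ be a median of $Q_i$. Let $Y=\{c_i,z_i:i\in J\}$, so that $|Y|\le2p_b$. Write $d(v)$ for the distance from $v$ to its nearest node in $Y$.

For each $j\in I_b$ form the partial star $(c_j,k'_j,O_j\setminus W)$. Its vacancies correspond to the nodes of $O_j\cap W$, which lie in $W\setminus W^*$. By (8) we can choose a distinct node of $W^*\setminus W$ for every vacancy. Make this node loose, and label it with the size of that star. The stars and loose nodes are disjoint and avoid $W$. A size $s$ that occurs $m$ times in $I_b$ now has exactly $ms$ nodes.

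Send each star to the node of $Y$ nearest to its center, and each loose node to its own nearest node of $Y$. Apply Lemma 2.4 at every node of $Y$, separately for each size. Each application leaves fewer than $s$ nodes over. So we obtain at least $m-2p_b$ complete sets of size $s$, which is enough for $J_b$.

It remains to bound their cost. For $x\in O_j\cap W$ we have $d(c_j)\le l(c_j,x)+d(x)$. Hence star $j$ contributes at most $l(c_j,O_j)+\sum_{x\in O_j\cap W}d(x)$ to the quantity $w$ of Lemma 2.4. A loose node $v$ contributes $d(v)$. All these nodes $x$ and $v$ are distinct members of $W\cup W^*$, and

$$\sum_{v\in W\cup W^*}d(v)\le\sum_{i\in J}\big(l(z_i,Q_i)+l(c_i,O_i)\big).$$

Let $\sigma$ be the largest size in $I_b$. By Lemma 2.4 and (1), the complete sets cost at most

$$2\sum_{j\in I_b}k'_j\,l(c_j,O_j)+2\sigma\sum_{i\in J}\big(l(z_i,Q_i)+l(c_i,O_i)\big).$$

Now apply (7) and (2). $\square$

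**Theorem 3.2.** *Let $0<\varepsilon\le1/2$. For any $p$ and any sizes, Find_clusters runs in time $f(\varepsilon)\,n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, where $f$ depends on $\varepsilon$ alone. It returns disjoint sets with*

$$|P_i|\le k_i,\qquad \mathbb E|P_i|\ge(1-\varepsilon)k_i\qquad(i=1,\dots,p),$$

*and*

$$\mathbb E\,apx=\mathbb E\sum_{i=1}^pl(P_i)\le O(\log(1/\varepsilon))\,opt .$$

**Proof.** The running time follows from Theorem 2.5 with $\Gamma=g^q$. The sets of hosts in different blocks are disjoint by the definition of $W_b$. Those in one block are disjoint by Theorem 2.5, and Step 4 only subdivides them. Also $|P_i|\le k'_i\le k_i$.

Fix the residue, and let $A=\sum_b\mathbb EA_b$. Subdividing a set cannot increase its cost, so $\mathbb E\,apx\le A$. Theorem 2.5, conditioned on the earlier blocks, and Lemma 3.1 give

$$\mathbb EA_b\le4\lambda o_b+4\lambda\sum_{a<b}g^{a-b}(o_a+\mathbb EA_a).$$

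Summing over $b$ and using (6),

$$A\le4\lambda\,opt+\frac{4\lambda}{g-1}(opt+A)\le4\lambda\,opt+\frac{opt+A}{2}.$$

Therefore $A\le(8\lambda+1)\,opt=O(\log(1/\varepsilon))\,opt$.

Before Step 4, a host $i$ has $\mathbb E|P_i|\ge(1-\delta)k'_i$, since $t/(L-1)=\delta$. Each node of $P_i$ passes to a given guest $j$ with probability $k'_j/k'_i$, and stays with the host with probability at least $1-\delta$. So every index that is not discarded has $\mathbb E|P_i|\ge(1-\delta)^2k'_i$. An index is discarded with probability $\delta$, and $k'_i\ge k_i/(1+\delta)$. Altogether $\mathbb E|P_i|\ge(1-\delta)^4k_i\ge(1-\varepsilon)k_i$. $\square$

The theorem can also be stated in terms of feasible partitions.

**Corollary 3.3.** *Let $\sum k_i=n$ and fix $\varepsilon$. In polynomial time one can find a partition of $V$ with sizes exactly $k_1,\dots,k_p$, and a set $X\subseteq V$, such that the following holds with probability at least $1/2$: $|X|\le\varepsilon n$, and after $X$ is deleted the partition costs $O(\log(1/\varepsilon))\,opt$.*

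**Proof.** Apply Theorem 3.2 with $\varepsilon/4$. Let $X$ be the set of unused nodes, and use them arbitrarily to bring the sets to their sizes. Apply Markov's inequality to $|X|$ and to $\sum l(P_i)$. $\square$

## 4. Clustering into sets of comparable sizes

In this section $\sum k_i=n$, the largest size is $K$, and every size is at least $K/\Gamma$. We show that then no node has to be left out. Let $\delta=\varepsilon/3$ and $L=\lceil1/\delta\rceil+1$. If $n<LK$, then $p<L\Gamma$ and the algorithm of [13] applies. So assume $n\ge LK$.

Let $U=V$ and $\rho=\rho(\cdot,LK)$, and draw the cells of Lemma 2.1 with $N=LK$ and $\Lambda=2L\Gamma$. Divide the integers from $k_{\min}$ to $K$ into $O(1+\delta^{-1}\log\Gamma)$ intervals, each with ratio of endpoints at most $1+\delta$.

A *star cover* specifies an integer $s_i$ in the interval of each $k_i$, with $\sum s_i=n$. For some of the indices it also specifies a partial star $(c_i,s_i,S_i)$ lying, with its center, in one cell. The $S_i$ are disjoint, a cell contains at most $2L\Gamma$ stars, and all other nodes are loose. The weight of the cover is the total weight of its stars and loose nodes with respect to $\rho$.

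**Lemma 4.1.** *From a star cover of weight $w$ one can compute in polynomial time a partition $P_1,\dots,P_p$ of $V$ and centers $c'_i$ with*

$$\lfloor(1-\delta)s_i\rfloor\le|P_i|\le\lceil(1+\delta)s_i\rceil,\qquad\sum_il(c'_i,P_i)\le180w .$$

**Proof.** Take the hubs of Lemma 2.3. There are three steps.

*Forming districts.* Make loose every node $u\in S_i\cap B_z$ with $z\ne h(c_i)$. For such a node, $l(c_i,z)\ge\frac12l(z,h(c_i))\ge2\rho(z)$, so $l(u,c_i)\ge\rho(z)$. Hence $\rho(u)\le2\rho(z)\le2l(u,c_i)$ and $\rho(c_i)\le3l(u,c_i)$. The new weight is therefore $w'\le5w$.

The *district* of a hub $z$ consists of the stars with $h(c_i)=z$, their nodes, and the set $F_z$ of loose nodes $v$ with $h(v)=z$. It contains all of $B_z$. Let $n_z$ be its number of nodes, and let $F=\bigcup_z F_z$.

Let $\Phi$ be the sum of the following terms: $l(c_i,S_i)$ for each star, $l(c_i,z)+\rho(z)$ for each vacancy of a star $i$ in district $z$, and $l(v,z)+\rho(z)$ for each loose node $v$ in district $z$. By Lemma 2.3, $\Phi\le9w'$.

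*Balancing the districts.* Put $S_i=\emptyset$ for an index without a star, and let $a_i=s_i-|S_i|$. Then $\sum a_i=|F|$. If $F=\emptyset$, the stars already form the required partition.

Otherwise let each index either *stay* with its star, or *restart* at a hub $z$. On restarting, its nodes become loose in their present district, and it gets the empty star $(z,s_i,\emptyset)$ in district $z$. This increases $\Phi$ by at most $9|S_i|\rho(c_i)+s_i\rho(z)$, where the first term is zero if there is no star. We take this amount as the cost of the option. Staying costs nothing.

Consider the fractional choice in which $i$ stays to the extent $|S_i|/s_i$, and restarts at $z$ to the extent $(a_i/s_i)\,|F_z|/|F|$. It places total size exactly $n_z$ in each district $z$. Its cost is at most

$$9\sum_{i\text{ with a star}}a_i\rho(c_i)+\sum_z|F_z|\rho(z)\le9w'.$$

We round it as in [16]. In each district, list the fractions placed there by nonincreasing $s_i$. Cut the list into consecutive slots of total fraction 1, the last possibly smaller. This defines a fractional matching that covers all indices and all full slots. By integrality of bipartite matching, some integral matching does the same at no greater cost.

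The index matched to a slot other than the first has size at most the total fractional size in the preceding slot. The index matched to a full slot has size at least the total fractional size in the next slot. So the total size placed in district $z$ differs from $n_z$ by at most $K$. After these choices are carried out, $\Phi\le18w'$.

*Absorbing the difference.* In each district, put loose nodes into vacancies until one of the two kinds runs out. The corresponding terms of $\Phi$ pay for this. Some number $e\le K$ of the other kind remain, and we treat them fractionally.

- If vacancies remain, all nodes of the district are in stars. Let each vacancy take the fraction $1/|B_z|$ of every node of $B_z$. A vacancy of star $i$ pays at most $l(c_i,z)+\rho(z)$. Each node gives up a fraction at most $e/|B_z|\le\delta$.
- If loose nodes remain, all stars of the district are full, and at least $(L-1)K$ nodes $u\in B_z$ are in stars. Divide each loose node $v$ equally among these nodes $u$, and put each part in the star of its $u$. The distance of this part to the center $c$ is at most $l(v,z)+\rho(z)+l(u,c)$. Each $u$ attracts at most $1/(L-1)\le\delta$ in total.

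We obtain a fractional assignment of all nodes to the centers. Its total distance is at most $2\Phi\le180w$, and center $i$ receives between $(1-\delta)s_i$ and $(1+\delta)s_i$. Integrality of the transportation problem, with these bounds rounded outward, completes the proof. $\square$

**Theorem 4.2.** *For fixed $\Gamma$ and $0<\varepsilon\le1/2$, and any $p$, one can find in polynomial time a partition of $V$ with*

$$\lfloor(1-\varepsilon)k_i\rfloor\le|P_i|\le\lceil(1+\varepsilon)k_i\rceil\quad(i=1,\dots,p),\qquad \mathbb E\,apx\le O(\Gamma\log(\Gamma/\varepsilon))\,opt .$$

**Proof.** Cutting an optimal solution gives a star cover with $s_i=k_i$. By Corollary 2.2 and (2), the least weight $w$ of a star cover satisfies

$$\mathbb Ew\le2(36H+73)\,\Gamma\,opt/K,\qquad H=1+\ln(4L\Gamma).$$

A cover of least weight is found by dynamic programming over the cells. In a cell, try the $n^{O(L\Gamma)}$ choices of centers and sizes, and solve a transportation problem for each. The state records, for every interval, the number of stars so far and the sum of their sizes.

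A final state is acceptable if two conditions hold. No interval may have more stars than indices, and it must be possible to give the remaining indices sizes that bring the total to $n$. The second condition says that the missing total lies between the sums of the lower and of the upper endpoints of their intervals.

Apply Lemma 4.1 to this cover. The bounds on the sizes follow from $k_i/(1+\delta)\le s_i\le(1+\delta)k_i$. In particular $|P_i|\le2K$, so (1) gives $apx\le360Kw$. $\square$

## 5. Exact sizes

We close with a routine reduction showing that the slack cannot be removed from Theorems 3.2 and 4.2.

**Theorem 5.1.** *When $p$ is part of the input, it is NP-hard to decide whether $opt=0$, even if $k_{\max}<2k_{\min}$. Hence, unless P = NP, no polynomial algorithm that meets the sizes exactly has a finite error ratio.*

**Proof.** An instance of 3-Partition consists of $3m$ integers $k_i$ with $T/4<k_i<T/2$ and sum $mT$. Deciding whether they can be divided into $m$ groups of sum $T$ is strongly NP-complete [12]. Take $m$ groups of $T$ nodes, with length 0 inside a group and length 1 between groups. A partition with sizes $k_i$ costs 0 exactly when each of its sets lies within one group. Such a partition exists if and only if the instance of 3-Partition has a solution. $\square$

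The same instances show that the running time in Theorem 3.2 cannot be made polynomial in both $n$ and $1/\varepsilon$ unless RP = NP. Indeed, if $opt=0$, a run with $\varepsilon=1/(2n)$ would return a complete solution of cost 0 with probability at least $1/2$.
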